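# WHICH FAMILIES OF GAMES SURVIVE A CHANGE OF PLAYERS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feature attribution is consistent if it does not depend on how the features are grouped into players. This axiom needs a domain of games that is closed under regrouping. Such domains have been taken to be linear spaces, but the games of many model classes do not form one. We determine what the nonlinear domains look like. Suppose that an irreducible algebraic family of games is closed under merging players, adding null players, and holding players present or absent. We prove that a single polynomial equation on its $k$-player games forces it to be the Zariski closure of a *pooling family*. In such a family, the worth of a coalition is a fixed analytic function of finitely many games of interaction order below $k$. The function and the number of its arguments do not depend on the number of players, and the bound on the order is sharp. Consequently, Efficiency, Consistency and Null Player force pooling of order at most two, with no use of Linearity. For families that are smooth at the zero game, we find all continuous consistent values near that game.

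## 1 INTRODUCTION AND BACKGROUND

### 1.1 FAMILIES OF GAMES AND MACHINE LEARNING

A model $f$, an input $x$ and a baseline $x'$ define a cooperative game $v(S)=f(x_S,x'_{N\setminus S})$ on the feature set $N$. Treating groups of features as players replaces $v$ by a reduced game, and usually changes the Shapley values.

The paper *Who are playing the games?* (Anonymous, n.d.) introduces a Consistency axiom that forbids such changes, and shows that it conflicts with Efficiency in general. To state the axiom, it calls a set of games *closed* if it is stable under reductions and linear combinations. Its examples are the inessential games and the games with boundedly many players. It also notes that linearity ties a model to games that may have nothing to do with it.

We study the closed sets themselves. **If linear combinations are not required, which families of games keep their form whoever the players are?**

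### 1.2 MOTIVATION

**Example 1 (Logistic Model).** Let $f$ be the sigmoid of a sum of terms, each involving at most two features. Then the log-odds of $v$ has only pairwise interactions, and so does the log-odds of every reduced game. These games do not form a linear space. On three players, the odds $\omega=v/(1-v)$ satisfy
$$\omega(\emptyset)\,\omega(12)\,\omega(13)\,\omega(23)=\omega(1)\,\omega(2)\,\omega(3)\,\omega(123).\tag{1}$$

**Example 2 (Kernel Machine).** A Gaussian kernel machine with $m$ centers gives $v(S)=\sum_{j\le m}b_j\prod_{i\in S}a_{ij}$. Merging players multiplies their coefficients, so this form also survives. Again there are equations. For any split $N=N_1\sqcup N_2$, the matrix $(v(S_1\cup S_2))_{S_1\subset N_1,\,S_2\subset N_2}$ has rank at most $m$.

The two examples survive for the same reason. A coalition first adds up vectors attached to its members, or to small sets of its members, and a fixed function is then applied to the sum. This is the pattern of Deep Sets (Zaheer et al., 2017) and $k$-ary Janossy pooling (Murphy et al., 2019). We show that irreducible algebraic families have no other way to survive, short of containing all games.

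### 1.3 RELATED LITERATURE

#### 1.3.1 Grouping features

Jullum et al. (2021) give conditions on a fixed partition under which group Shapley values are sums of feature Shapley values. Lee et al. (2025) axiomatize those sums. Chen et al. (2022), building on Shrikumar et al. (2017), pass Shapley values through a nonlinearity by rescaling them. Theorem 2 gives an axiomatic characterization of that rule.

#### 1.3.2 Structure of closed families

Bounded interaction order is the $k$-additivity of Grabisch (1997). *Linear* closed families are representations of categories of finite sets, studied by Wiltshire-Gordon (2014), Sam & Snowden (2017) and Powell (2024). Couceiro & Lehtonen (2021) treat linear classes of Boolean functions.

The closest nonlinear results assume a composition law from the start. If $v(S\cup T)$ is a function of $v(S)$ and $v(T)$ for disjoint $S,T$, the associativity theorem of Aczél (1948) makes $v$ a function of an additive game, under regularity assumptions. Weil (1955) recovers an algebraic group from a generic associative law. In higher order, the theory of nilspaces recovers polynomial structure from families of cubes (Host & Kra, 2008; Antolín Camarena & Szegedy, 2010; Gutman et al., 2019). It assumes reflection symmetry and that every corner of a cube can be completed. We assume neither, and start from one arbitrary equation.

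We borrow three ideas. Removing the top order first, as in Section 2.2, follows the plan of nilspace theory. The use of leading terms and Dickson's lemma in Section 2.3 is the Gröbner method of Sam & Snowden (2017). Setting some players aside to gain regularity is modeled on the shift theorems of Nagpal (2015) and Bik et al. (2023).

### 1.4 OUR CONTRIBUTIONS

1. We show that every smooth closed family of vector-valued games of bounded order becomes linear after one change of coordinates (Proposition 1).
2. We show that every closed irreducible algebraic family, other than the family of all games, is the Zariski closure of a pooling family. We give sharp bounds on its order and dimension (Theorem 1).
3. We deduce restrictions on Efficiency and Consistency without Linearity (Corollary 1), and a local classification in the smooth case (Theorem 2).

Section 2 proves the structure theorem, and Section 3 applies it to attributions.

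## 2 CLOSED FAMILIES AND POOLING

### 2.1 NOTATIONS

Let $\mathcal G_N$ be the space of all functions $v:2^N\to\mathbb R$. We allow $N=\emptyset$ and $v(\emptyset)\ne0$. A subscript $n$ stands for $[n]=\{1,\dots,n\}$. Let $u_A(S)$ be $1$ if $A\subset S$ and $0$ otherwise. Every game is uniquely $\sum_A\hat v(A)u_A$. The games of *order* at most $d$ form the space $\mathcal P_d(N)=\operatorname{span}\{u_A:|A|\le d\}$, which is zero for $d<0$.

A *regrouping* from $N$ to $M$ is a map $h:N\to M\sqcup\{\bot,\top\}$. It acts on games by
$$(h_*v)(S)=v\big(h^{-1}(S\cup\{\top\})\big),\qquad S\subset M.$$
Players with the same image in $M$ are merged. Players sent to $\bot$ or $\top$ are held absent or present, and players of $M$ outside the image are null. We call $h$ *plain* if it does not use $\top$, and *onto* if $M\subset h(N)$. A tilde, as in $\tilde v$, denotes extension by null players. We use three facts.

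* **(R1)** The map $h_*$ commutes with every operation performed coalition by coalition. It sends $u_A$ to $0$ if $\bot\in h(A)$, and to $u_{h(A)\setminus\{\top\}}$ otherwise. So it does not raise the order.
* **(R2)** If $h$ is onto and $g:M\to N$ picks a preimage of each player, then $h_*g_*$ is the identity.
* **(R3)** We have $\hat v(A)u_A=\sum_{B\subset A}(-1)^{|A\setminus B|}v(\cdot\cap B)$, and each $v(\cdot\cap B)$ is a plain regrouping of $v$.

**Definition 1.** A family of nonempty sets $\mathcal Y_N\subset\mathcal G_N$ is *closed* if $h_*\mathcal Y_N\subset\mathcal Y_M$ for every regrouping. It is *algebraic* if every $\mathcal Y_N$ is an irreducible real algebraic set.

Compared with Anonymous (n.d.), we drop linear combinations, and we add null players and held players. For a model, these mean adding an unused input and fixing an input.

If a closed family is parametrized analytically by a connected manifold for each $N$, then its Zariski closure is a closed algebraic family. It is irreducible because analytic functions on a connected manifold have no zero divisors.

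**Definition 2.** Let $\rho$ be analytic on an open ball $U\subset\mathbb R^m$ around $0$, and let $d_1,\dots,d_m\ge0$ be integers. The *pooling family* with these data consists of the games
$$v(S)=\rho\big(p_1(S),\dots,p_m(S)\big),\qquad p_j\in\mathcal P_{d_j}(N),\quad p(S)\in U\text{ for all }S.$$
Its *width* is $m$ and its *order* is $\max_j d_j$.

Coordinates of order $0$ are parameters shared by all coalitions. Pooling families are closed by (R1), and their parameter sets are convex. So their Zariski closures are closed algebraic families. Our goal is the converse.

### 2.2 SMOOTH FAMILIES

In this subsection, manifolds and maps are analytic germs at the origin. Identities hold on neighborhoods that may depend on $N$. Everything may also depend analytically on a parameter $c\in\mathbb R^q$, which regroupings leave unchanged. We omit $c$ from formulas when it is held fixed.

Let $\mathcal Z_N=\{v\in\mathcal G_N:v(\emptyset)=0\}$. We view $x\in\mathcal Z_N^m$ as a game with values in $\mathbb R^m$, and write $\mathbf e$ for the last basis vector of $\mathbb R^m$. Given $d_1,\dots,d_m\geq 0$, put
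$$\mathcal L_N=\{x\in\mathcal Z_N^m: x_j\in\mathcal P_{d_j}(N)\text{ for all }j\}.$$

**Lemma 1.** Let $\ell\in\mathbb Z$, and let $\beta_N:\mathcal L_N\to\mathcal G_N/\mathcal P_\ell(N)$ be analytic germs that commute with plain regroupings. Then there is an analytic germ $f$ on $\mathbb R^m$ such that $\beta_N(x)=[f\circ x]$ for all $N$.

*Proof.* Coordinates with $d_j=0$ vanish on $\mathcal L_N$, so we discard them.

Suppose $\ell<0$. For a single player $s$, define $f(\xi)=\beta_{\{s\}}(\xi u_{\{s\}})(\{s\})$. Sending $S$ to $s$ and the rest of $N$ to $\bot$ gives $\beta_N(x)(S)=f(x(S))$.

For $\ell\ge0$ we use induction on $\ell$, and then on $m$. If $m=0$, then $\beta_N(0)$ is a regrouping of $\beta_\emptyset(0)=0$.

Otherwise, let $D$ be a set of $d_m$ new players. Let $\gamma(x)$ be the derivative of $\beta_{N\sqcup D}$ at $\tilde x$ in the direction $\mathbf e u_D$. Sending one member of $D$ to $\bot$ kills $u_D$, and therefore kills $\gamma(x)$. So in the basis $\{[u_A]:|A|>\ell\}$, only sets $A\supset D$ occur in $\gamma(x)$. Hence
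$$\gamma(x)=[u_D\,g_x]$$
for a game $g_x\in\mathcal G_N$ that is unique modulo $\mathcal P_{\ell-d_m}(N)$. The class of $g_x$ is analytic in $x$. It commutes with plain regroupings, as we see by extending them by the identity on $D$. By induction on $\ell$, we may take $g_x=\lambda\circ x$ for an analytic germ $\lambda$.

Let $A\subset N$ with $1\le|A|\le d_m$. Map $D$ onto $A$ and fix $N$. This sends $\tilde x$ to $x$, so the derivative of $\beta_N$ at $x$ in the direction $\mathbf eu_A$ is $[u_A\cdot\lambda\circ x]$. Choose $f_1$ with $\partial_mf_1=\lambda$. Then $\beta_N(x)-[f_1\circ x]$ does not depend on $x_m$, and induction on $m$ applies to it. □

**Proposition 1 (Linearization).** Let $\mathcal M_N\subset\mathbb R^q\times\mathcal Z_N^m$ be manifold germs that are stable under plain regroupings, with $\mathcal M_\emptyset=\mathbb R^q$. Suppose that their tangent vectors at the origin have order bounded independently of $N$. Then there are $d_1,\dots,d_m$ and a change of coordinates
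$$(c,\xi)\mapsto(c,L(c,\xi)),\qquad L(c,0)=0,$$
which, applied to every coalition, takes $\mathcal M_N$ to $\mathbb R^q\times\mathcal L_N$ for all $N$.

*Proof.* **Step 1: free coordinates.** Adding null players to $\mathcal M_\emptyset$ shows that $\mathbb R^q\times\{0\}\subset\mathcal M_N$. So the tangent space at the origin has the form $\mathbb R^q\times T_N$.

By (R3), $T_N$ is spanned by vectors $\xi u_A$ with $A\neq\emptyset$. By (R1), the space $\{\xi:\xi u_A\in T_N\}$ depends only on $|A|$, and it shrinks as $|A|$ grows. In a basis of $\mathbb R^m$ adapted to these spaces, $T_N=\mathcal L_N$ for some finite $d_1\le\dots\le d_m$. Consequently, $c$ and the numbers $x_j(S)$ with $1\le|S|\le d_j$ are local coordinates on $\mathcal M_N$. We call them *free*.

We use induction on $m$. If no $d_j$ is positive, then $\mathcal M_N=\mathbb R^q\times\{0\}$ by dimension. Otherwise put $d=d_m$, and write $x=(x',y)$ with $y=x_m$.

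**Step 2: a vector field.** Let $D$ be a set of $d$ new players. For $x\in\mathcal M_N$, let $\tau_x$ be the tangent vector to $\mathcal M_{N\sqcup D}$ at $\tilde x$ whose free coordinate $y(D)$ is $1$ and whose other free coordinates are $0$.

Sending a member of $D$ to $\bot$ takes $\tau_x$ to a tangent vector with all free coordinates zero. Hence $\tau_x$ vanishes on the coalitions that do not contain $D$.

Given $S\subset N$, let $h$ send $S$ to one player $s$, send $N\setminus S$ to $\bot$, and fix $D$. Put $z=x(S)u_{\{s\}}$. Then $h_*\tau_x$ and $\tau_z$ are tangent at the same point. They have the same free coordinates, because no proper superset of $D$ carries one. So they are equal, and $\tau_x(S\cup D)$ depends only on $x(S)$. Thus
$$\tau_x=u_D\cdot\lambda\circ x$$
for an analytic $\mathbb R^m$-valued function $\lambda$ on $\mathcal M_{\{s\}}$. We extend $\lambda$ analytically to the ambient space. At the origin $\tau_0=\mathbf eu_D$, so $\lambda=\mathbf e$ there.

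Mapping $D$ onto a set $A\subset N$ now shows that
$$u_A\cdot\lambda\circ x\ \text{ is tangent to }\mathcal M_N\text{ at }x\quad\text{whenever }1\le|A|\le d.\tag{2}$$

**Step 3: straightening.** Give the new coordinates $(\xi',t)$ to the point reached from $(\xi',0)$ by following $\lambda$ for time $t$. This change fixes $\xi=0$, has the identity as its derivative at the origin, and turns $\lambda$ into $\mathbf e$.

By (2), the constant vectors $\mathbf eu_A$ with $1\le|A|\le d$ are now tangent to $\mathcal M_N$ everywhere. They span the directions of the free coordinates of $y$. They change neither $x'$ nor the class $[y]$ modulo $\mathcal P_d(N)$. So $x'$ and $[y]$ are functions of the remaining free coordinates, and
$$\mathcal M_N=\{(x',y):x'\in\mathcal M'_N,\ [y]=\beta_N(x')\}.$$
Here the $\mathcal M'_N$ are manifolds that satisfy the hypotheses with $m-1$ coordinates, and the $\beta_N$ commute with plain regroupings.

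By induction, a change of the coordinates $x'$ makes every $\mathcal M'_N$ linear. Lemma 1 then gives $\beta_N(x')=[f\circ x']$. Constants lie in $\mathcal P_d(N)$, so we may assume $f(c,0)=0$. Replacing $y$ by $y-f\circ x'$ finishes the proof. □

### 2.3 ALGEBRAIC FAMILIES

Proposition 1 does not cover Example 2, where the zero game is the singular vertex of a cone. We need another base point, at which the family stays smooth however many null players are added.

Throughout this subsection, $\mathcal Y$ is a closed algebraic family with $\mathcal Y_k\ne\mathcal G_k$ for some $k\ge1$. *Generic* means outside a proper algebraic subset. Let $T_N(v)$ be the Zariski tangent space of $\mathcal Y_N$ at $v$. We use the following standard facts (see Bochnak et al., 1998).

* Always $\dim T_N(v)\ge\dim\mathcal Y_N$. Points of equality are called nonsingular, and generic points are nonsingular.
* Near a nonsingular point, $\mathcal Y_N$ is an analytic manifold with tangent space $T_N(v)$. Every neighborhood of that point in $\mathcal Y_N$ is Zariski dense.
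* A polynomial map from one irreducible algebraic set onto another has a surjective differential at generic points.

For $j\ge0$, define
$$E^j_N(v)=\{w\in\mathcal G_N:\ pw\in T_N(v)\text{ for all }p\in\mathcal P_j(N)\}.$$
Thus $T_N=E^0_N\supset E^1_N\supset\cdots$. These spaces are cut out by linear equations with coefficients polynomial in $v$, so all ranks below are constant for generic $v$. Let $\delta_j(n)$ be the generic dimension of $E^j_n$.

We say that a collection $\mathcal C$ of coalitions *determines* $S$ in $E^j_N$ if, for generic $v$, evaluation at $S$ is a linear combination of evaluations at members of $\mathcal C$, as a functional on $E^j_N(v)$. This notion transfers along regroupings.

* **(T)** If $h$ is onto and $\mathcal C$ determines $S$ in $E^j_M$, then $\{h^{-1}(C\cup\{\top\}):C\in\mathcal C\}$ determines $h^{-1}(S\cup\{\top\})$ in $E^j_N$.

Indeed, $h_*\mathcal Y_N=\mathcal Y_M$ by (R2), so $h_*v$ is generic when $v$ is. Also $h_*E^j_N(v)\subset E^j_M(h_*v)$, because $p\cdot h_*w=h_*(g_*p\cdot w)$ with $g$ as in (R2).

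When the players are linearly ordered, write $B<S$ if the largest element of $B\triangle S$ lies in $S$. This total order extends inclusion. It is preserved by $B\mapsto\iota(B)\cup C$ when $\iota$ is an increasing injection whose image misses $C$. A coalition is *basic* if the earlier coalitions do not determine it. There are exactly $\delta_j(n)$ basic coalitions for $E^j_n$. Since $\dim\mathcal Y_k<2^k$, we can fix a coalition $A_0\subset[k]$ that is not basic for $T_k$.

We also need the following consequence of Dickson's lemma.

* **(D)** Given sets $S_n\subset[n]$ of bounded size for infinitely many $n$, there are $n<n'$ and an increasing injection $\iota:[n]\to[n']$ with $\iota(S_n)=S_{n'}$.

To see this, pass to sets of one size $b$, and record the lengths of their $b+1$ gaps. By Dickson's lemma, one gap vector is dominated by a later one.

**Lemma 2.** For all $n$, we have $\dim\mathcal Y_n\le\sum_{j<k}\binom nj$.

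*Proof.* Identify coalitions with binary words. By (T), a word that contains $A_0$ as a subsequence is not basic for $T_n$. Match any other word greedily against $A_0$. The match advances at fewer than $k$ positions, and these positions determine the word. (This count is due to Chvátal & Sankoff, 1975.) □

**Lemma 3.** There is an $r$ such that, in $T_r$, the proper subsets of $[r]$ determine $[r]$, and the nonempty subsets determine $\emptyset$.

*Proof.* By (T), each property persists when $r$ increases. The second follows by applying the first to the complemented games $S\mapsto v(N\setminus S)$, which also form a closed algebraic family. So we prove the first.

Call a coalition *small* if it has fewer than $k^2$ members. We claim that in $T_N$ the small coalitions determine every $S$ with $|N\setminus S|\ge k$. If $S$ is not small, define $h$ as follows. Send $k$ members of $S$ to each player of $A_0$, and the other members to $\top$. Send one nonmember to each player of $[k]\setminus A_0$, and the other nonmembers to $\bot$. By (T), the sets $h^{-1}(B\cup\{\top\})$ with $B<A_0$ determine $S$. Such a $B$ misses a player of $A_0$. So each of these sets loses at least $k$ members of $S$ and gains at most $k-1$. The claim follows by induction on $|S|$.

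Let $\mathcal C_n$ be the collection of proper subsets of $[n]$, and suppose that for no $n$ does it determine $[n]$ in $T_n$. Let $O$ be a set of $k$ extra players, ordered after $[n]$. The restriction $T_{[n]\sqcup O}\to T_n$ is generically surjective, so $\mathcal C_n$ does not determine $[n]$ in $T_{[n]\sqcup O}$ either. The small subsets of $[n]\sqcup O$ do, by the claim.

Add these small sets to $\mathcal C_n$ one at a time, in increasing order. Let $S_n$ be the one whose addition first makes $[n]$ determined, and let $\mathcal D_n$ consist of the small sets before it. By linear algebra, in $T_{[n]\sqcup O}$:

(a) $\mathcal C_n\cup\mathcal D_n$ does not determine $S_n$;

(b) $2^{[n]}\cup\mathcal D_n$ determines $S_n$.

Pass to infinitely many $n$ with the same $S_n\cap O$. By (D), there are $n<n'$ and an increasing injection $\iota$, equal to the identity on $O$, with $\iota(S_n)=S_{n'}$. It maps $2^{[n]}$ into $\mathcal C_{n'}$ and $\mathcal D_n$ into $\mathcal D_{n'}$. Apply (T) to the regrouping that is $\iota^{-1}$ on the image of $\iota$ and $\bot$ elsewhere. Then (b) for $n$ contradicts (a) for $n'$. □

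**Lemma 4.** Fix $j$. Let $h$ fix $[n]$ and send $n+1$ to $\bot$ or to $\top$. For all large $n$, the map $h_*:E^j_{n+1}(v)\to E^j_n(h_*v)$ is surjective at generic $v$.

*Proof.* Complementing coalitions preserves $\mathcal P_j$ and exchanges $\bot$ with $\top$, so it suffices to treat $\bot$.

The subsets of $[n]$ come first in the order on $2^{[n+1]}$. So the rank of $h_*$ is the number of them that are basic for $E^j_{n+1}$. If $h_*$ is not surjective, some $S_n\subset[n]$ is basic for $E^j_n$ but not for $E^j_{n+1}$. By Lemma 3 and (T), a coalition with at least $r$ members is determined by its proper subsets in $T_n$, and hence in $E^j_n$. Therefore $|S_n|<r$.

If this happens for infinitely many $n$, take $n<n'$ and $\iota$ from (D). Extend $\iota$ to any injection $[n+1]\to[n']$. By (T), the sets $\iota(B)$ with $B<S_n$ determine $S_{n'}$ in $E^j_{n'}$. Each such $B$ lies in $[n]$, where $\iota$ is increasing, so $\iota(B)<S_{n'}$. This is impossible, since $S_{n'}$ is basic. □

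**Proposition 2 (Reference Players).** There are a finite set $R$ and a game $v_0\in\mathcal Y_R$ such that $\tilde v_0$ is a nonsingular point of $\mathcal Y_{R\sqcup N}$ for every $N$. The tangent vectors at $\tilde v_0$ have order less than $r$ in the players of $N$.

*Proof.* First, $\delta_j(n)=0$ for $j\ge r$ and $n\ge2r$. To see this, let $v$ be generic, $w\in E^j_n(v)$ and $S\subset[n]$. If $S$ contains a set $A$ of size $r$, then the tangent vector $u_Aw$ vanishes on the sets $(S\setminus A)\cup B$ with $B\subsetneq A$. These determine $S$, so $w(S)=0$. Otherwise $S$ misses a set $A$ of size $r$. We then use $w\prod_{i\in A}(1-u_{\{i\}})$ and the second half of Lemma 3 in the same way.

So there is an $n_0\ge2r$ such that Lemma 4 holds for all $j$ and all $n\ge n_0$. For such $n$, the map on $E^j_{n+1}$ that sends $n+1$ to $\bot$ has a kernel of dimension $\delta_j(n+1)-\delta_j(n)$. This kernel contains $u_{\{n+1\}}E^{j+1}_{n+1}$. The latter space is isomorphic to the image of $E^{j+1}_{n+1}$ under sending $n+1$ to $\top$, so it has dimension $\delta_{j+1}(n)$. Hence
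$$\delta_j(n)+\delta_{j+1}(n)\le\delta_j(n+1).$$
Iterating with Pascal's rule gives, for every $\nu\ge0$,
$$\sum_j\binom\nu j\delta_j(n_0)\le\delta_0(n_0+\nu)=\dim\mathcal Y_{n_0+\nu}.\tag{3}$$

Take $R=[n_0]$ and a generic $v_0\in\mathcal Y_R$. Write a tangent vector at $\tilde v_0$ as $w=\sum_{A\subset N}w_Au_A$, with $w_A\in\mathcal G_R$. Regroupings of $N$ fix $\tilde v_0$, so each $w_Au_A$ is tangent by (R3).

Let $B\subset R$ with $|B|\le|A|$. Fix $R$, send $A$ onto $B$ (or to $\top$ if $B$ is empty), and send $N\setminus A$ to $\bot$. This takes $\tilde v_0$ to $v_0$, so $u_Bw_A\in T_R(v_0)$. Hence $w_A\in E_R^{|A|}(v_0)$.

In particular, $w_A=0$ when $|A|\ge r$. Moreover, the dimension of the tangent space at $\tilde v_0$ is at most the left side of (3), with $\nu=|N|$. So $\tilde v_0$ is nonsingular. □

### 2.4 THE STRUCTURE THEOREM

**Theorem 1.** Let $\mathcal Y$ be a closed algebraic family with $\mathcal Y_k\ne\mathcal G_k$ for some $k\ge1$. Then there is one pooling family $\mathcal F$, of order at most $k-1$, such that for every $N$:

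1. $\mathcal F_N\subset\mathcal Y_N$;
2. $\mathcal F_N$ contains a nonempty open set of nonsingular points of $\mathcal Y_N$.

In particular, $\mathcal Y_N$ is the Zariski closure of $\mathcal F_N$.

*Proof.* Take $R$ and $v_0$ from Proposition 2. Choose an analytic chart $\psi$ of $\mathcal Y_R$ at $v_0$, with $\psi(v_0)=0\in\mathbb R^q$. For $V\in\mathcal Y_{R\sqcup N}$ and $S\subset N$, let $V_S\in\mathcal Y_R$ be the game $B\mapsto V(B\cup S)$. Near $\tilde v_0$, encode $V$ by
$$c=\psi(V_\emptyset),\qquad x(S)=V_S-V_\emptyset\in\mathcal G_R.$$
By Proposition 2, the resulting germs satisfy the hypotheses of Proposition 1.

The number $V(S)=V_S(\emptyset)$ is an analytic function of $(c,x(S))$, and this function does not depend on $N$. Pass to the coordinates of Proposition 1, and discard those with $d_j=0$. We get
$$V(S)=\rho(c,p(S)),\qquad S\subset N.\tag{4}$$
As $V$ ranges over a neighborhood of $\tilde v_0$, the pair $(c,p)$ ranges over a neighborhood of zero in $\mathbb R^q\times\mathcal L_N$.

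Let $\mathcal F$ be the pooling family of $\rho$ on a small ball, with the entries of $c$ as coordinates of order $0$. For every $N$ we have $\dim\mathcal Y_{R\sqcup N}\ge\binom{|N|}{d_j}$. So Lemma 2 gives $d_j\le k-1$.

The game (4) is $\pi_*V$, where $\pi$ sends $R$ to $\bot$ and fixes $N$. It therefore lies in $\mathcal Y_N$. To remove the condition $p(\emptyset)=0$, apply this to $p-p(\emptyset)+p(\emptyset)u_{\{s\}}$ with a new player $s$, and then hold $s$ present. Thus the equations of $\mathcal Y_N$ hold for all sufficiently small parameters of $\mathcal F_N$. By analyticity they hold on its whole convex parameter set. This proves the first assertion.

Finally, $\pi_*$ maps $\mathcal Y_{R\sqcup N}$ onto $\mathcal Y_N$, and every neighborhood of $\tilde v_0$ is Zariski dense. Such a neighborhood therefore contains a point at which $\pi_*$ is a submersion and whose image is nonsingular. With (4), this proves the second assertion. □

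The family $\mathcal Y=\mathcal P_{k-1}$ attains the bound of Lemma 2. By counting dimensions, it also shows that the order $k-1$ cannot be lowered. The theorem is local, since one function $\rho$ need not reach every real point of $\mathcal Y_N$. Our proof gives no bound on the width.

**Remark 1 (Merging Is Essential).** Consider the games $v(S)=b\det\Sigma_S$, where $b>0$ and $\Sigma_S$ is a principal submatrix of a positive definite matrix. Their logarithms describe Gaussian entropies. They are stable under adding null players and, by Schur complements, under holding players. On three players they have seven parameters, so they satisfy an equation.

Yet their Zariski closure is not that of a pooling family. If it were, it would be stable under merging, and hence under products, by taking block diagonal matrices. On three players it would then contain an open piece of the seven-dimensional set $\exp\mathcal P_2$. By irreducibility it would satisfy (1), with $v$ in place of $\omega$. But the identity matrix plus the all-ones matrix gives $v(S)=1+|S|$, for which the two sides are $27$ and $32$.

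**Remark 2 (Irreducibility Is Essential).** The games that take at most three values along each chain of coalitions form a closed family, defined by polynomial equations that are nontrivial on three players. This family contains every game that is $0$ below the middle layer and $1$ above it. Its dimension therefore grows exponentially.

**Remark 3 (Held Players).** Suppose that an algebraic family is stable only under maps $N\to M$, that is, under relabeling, merging and adding null players. Name two of the players $\bot$ and $\top$. The games $S\mapsto v(S\cup\{\top\})$ on the remaining players then form a closed family. Theorem 1 applies to its Zariski closure, unless that closure contains all games.

## 3 CONSISTENCY WITHOUT LINEARITY

A *consistent value* on a closed family assigns a number $\phi_v(S)$ to each game $v$ and each nonempty coalition $S$, subject to three conditions.

1. **Efficiency.** $\sum_{S\in\Pi}\phi_v(S)=v(N)-v(\emptyset)$ for every partition $\Pi$ of $N$.
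2. **Null Player.** $\phi_v(\{i\})=0$ if $i$ is null.
3. **Consistency and Anonymity.** $\phi_{h_*v}(S)=\phi_v(h^{-1}(S))$ for every surjection $h:N\to M$.

These are the axioms of Anonymous (n.d.) with Linearity removed.

**Corollary 1.** A closed algebraic family that carries a consistent value is the Zariski closure of a pooling family of order at most two.

*Proof.* In the three-player majority game, each player becomes null when the other two merge. A consistent value would give every player zero, which violates Efficiency. So this game is not in the family, and Theorem 1 applies with $k=3$. □

Order two is attained. For $p\in\mathcal P_2(N)$, put
$$\sigma_p(S)=\tfrac12\big(p(S)-p(\emptyset)+p(N)-p(N\setminus S)\big).$$
Checking $p=u_A$ with $|A|\le2$ shows that $\sigma_p(S)$ is the sum of the Shapley values of $p$ over $S$. Let $\rho$ be an invertible analytic function of one variable. For $v=\rho\circ p$, define the *rescaled Shapley value*
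$$\phi_v(S)=\frac{v(N)-v(\emptyset)}{p(N)-p(\emptyset)}\;\sigma_p(S),\tag{5}$$
where the quotient means $\rho'(p(\emptyset))$ if its denominator vanishes. Efficiency and Null Player pass from the Shapley value of $p$ to (5). The third axiom holds because (5) uses only the coalitions $\emptyset$, $S$, $N\setminus S$ and $N$.

For smooth families, there are no other examples. The next theorem does not assume that the family is algebraic.

**Theorem 2.** Let $\mathcal Y$ be a closed family in which every $\mathcal Y_N$ contains the zero game and is an analytic manifold near it. Suppose that $\mathcal Y_1$ contains nonconstant games arbitrarily close to zero. Then there are $d\in\{1,2,\dots,\infty\}$ and an analytic germ $\rho$, with $\rho(0)=0\ne\rho'(0)$, such that for every $N$,
$$\mathcal Y_N=\rho\circ\mathcal P_d(N)\quad\text{near the zero game.}$$
If $d\ge3$, there is no consistent value. If $d\le2$, then (5) is the only continuous consistent value near the zero game.

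*Proof.* By (R1) and (R3), the tangent spaces at zero are $\mathcal P_d(N)$ for one $d$ with $-1\le d\le\infty$. If $d\le0$, then $\mathcal Y_1$ and $\mathcal Y_\emptyset$ have the same dimension. So $\mathcal Y_1$ consists of constants near zero, which is excluded. If $d=\infty$, take $\rho$ to be the identity.

Otherwise, the sets $\mathcal Y_N\cap\mathcal Z_N$ are manifolds by transversality. Proposition 1, with $q=0$ and $m=1$, identifies them with $\rho\circ(\mathcal P_d(N)\cap\mathcal Z_N)$. Holding a new player present, as in Theorem 1, gives $\rho\circ\mathcal P_d(N)\subset\mathcal Y_N$ near zero. The two manifolds have the same dimension, so they agree there.

If $d\ge3$, the family contains small multiples of the majority game, and the argument of Corollary 1 applies.

Let $d\le2$, and let $\phi$ be a continuous consistent value. By the third axiom, it is enough to find $\phi$ on two-player games. Fix small numbers $p(\emptyset)$ and $p(N)$, and put $\Delta=p(N)-p(\emptyset)$. A two-player game $p$ is then specified by $a=\sigma_p(\{1\})$ and $t=\hat p(\{1,2\})$, where $t=0$ if $d=1$. Write $\Phi(a,t)$ for the value of player $1$ in $\rho\circ p$.

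In a three-player game, isolating $i$ and merging the other two players gives
$$a_i=\sigma_p(\{i\}),\qquad t_i=\sum_{j\ne i}\hat p(\{i,j\}).$$
The $a_i$ can be any small numbers with sum $\Delta$. If $d=2$, the $t_i$ can be any small numbers, independently of the $a_i$. Efficiency says that
$$\sum_{i=1}^3\Phi(a_i,t_i)=v(N)-v(\emptyset).$$
So $\Phi$ does not depend on $t$, and Null Player gives $\Phi(0)=0$. Comparing the triples $(a,b,\Delta-a-b)$ and $(a+b,0,\Delta-a-b)$ gives $\Phi(a+b)=\Phi(a)+\Phi(b)$. By continuity, $\Phi$ is linear near zero. Efficiency fixes its slope when $\Delta\ne0$, and continuity fixes it when $\Delta=0$. This is (5). □

**Question 1.** Which pooling families of order at most two and width greater than one carry a consistent value? Here $v$ need not determine $p$, so (5) has no immediate analogue, and we do not claim a converse to Corollary 1.

## 4 CONCLUSION

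Closure under a change of players is a strong restriction on a family of games. For an irreducible algebraic family, one equation on $k$ players yields a pooling description of order below $k$ for all numbers of players. Efficiency, Consistency and Null Player impose such an equation on three players. So giving up Linearity allows a nonlinear function after pooling, but still limits the pooled interactions to pairs.

## 5 ETHICS STATEMENT

This work is purely mathematical and involves no data or experiments.

## REFERENCES

János Aczél. Sur les opérations définies pour nombres réels. *Bulletin de la Société Mathématique de France*, 76:59–64, 1948.

Anonymous. Who are playing the games? Manuscript under double-blind review, n.d.

Omar Antolín Camarena and Balázs Szegedy. Nilspaces, nilmanifolds and their morphisms. *arXiv:1009.3825*, 2010.

Arthur Bik, Jan Draisma, Rob H. Eggermont, and Andrew Snowden. The geometry of polynomial representations. *International Mathematics Research Notices*, 2023.

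Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

Hugh Chen, Scott M. Lundberg, and Su-In Lee. Explaining a series of models by propagating Shapley values. *Nature Communications*, 13, 2022.

Václav Chvátal and David Sankoff. Longest common subsequences of two random sequences. *Journal of Applied Probability*, 12:306–315, 1975.

Miguel Couceiro and Erkko Lehtonen. Stability of Boolean function classes with respect to clones of linear functions. *arXiv:2101.06691*, 2021.

Michel Grabisch. k-order additive discrete fuzzy measures and their representation. *Fuzzy Sets and Systems*, 92:167–189, 1997.

Yonatan Gutman, Freddie Manners, and Péter P. Varjú. The structure theory of nilspaces II: Representation as nilmanifolds. *Transactions of the American Mathematical Society*, 371, 2019.

Bernard Host and Bryna Kra. Parallelepipeds, nilpotent groups and Gowers norms. *Bulletin de la Société Mathématique de France*, 136:405–437, 2008.

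Martin Jullum, Annabelle Redelmeier, and Kjersti Aas. groupShapley: Efficient prediction explanation with Shapley values for feature groups. *arXiv:2106.12228*, 2021.

Kiljae Lee, Ziqi Liu, Weijing Tang, and Yuan Zhang. Faithful group Shapley value. *arXiv:2505.19013*, 2025.

Ryan L. Murphy, Balasubramaniam Srinivasan, Vinayak Rao, and Bruno Ribeiro. Janossy pooling: Learning deep permutation-invariant functions for variable-size inputs. In *International Conference on Learning Representations*, 2019.

Rohit Nagpal. FI-modules and the cohomology of modular representations of symmetric groups. *arXiv:1505.04294*, 2015.

Geoffrey Powell. Functors on the category of finite sets revisited. *arXiv:2407.11623*, 2024.

Steven V Sam and Andrew Snowden. Gröbner methods for representations of combinatorial categories. *Journal of the American Mathematical Society*, 30:159–203, 2017.

Avanti Shrikumar, Peyton Greenside, and Anshul Kundaje. Learning important features through propagating activation differences. In *International Conference on Machine Learning*, 2017.

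André Weil. On algebraic groups of transformations. *American Journal of Mathematics*, 77:355–391, 1955.

John D. Wiltshire-Gordon. Uniformly presented vector spaces. *arXiv:1406.0786*, 2014.

Manzil Zaheer, Satwik Kottur, Siamak Ravanbakhsh, Barnabás Póczos, Ruslan Salakhutdinov, and Alexander J. Smola. Deep sets. In *Advances in Neural Information Processing Systems*, 2017.
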